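# On the Exact Query Complexity of Learning Counting Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the number of equivalence queries needed to learn a disjunction of counting functions (DOCF) with modulus $N$ over the domain $Z_N^n$. Bshouty, Chen, Decatur and Homer showed that $\alpha(N)n+1$ counterexamples suffice, where $\alpha(N)$ is the number of prime factors of $N$ counted with multiplicity. They asked for matching bounds.

We first determine the optimum for all $n\ge2$ and $N\ge2$. For $n\ge3$ it is exactly $\alpha(N)(n-1)+\omega(N)+1$, where $\omega(N)$ is the number of distinct prime factors of $N$. For $n=2$ one must add $\lfloor\nu(N)/2\rfloor$, where $\nu(N)$ is the number of odd primes whose cubes divide $N$. The optimum is attained in polynomial time given the factorization of $N$, and for $n\ge4$ even without it.

We then determine how many counterexamples can be saved by asking membership queries, up to a polynomial factor in the number of membership queries.

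## 1 Introduction

Parity functions and their modular generalizations are among the basic classes that can be learned by algebraic methods. The zeros of a disjunction of counting functions (DOCF) are the solutions of a system of linear congruences, so they form a coset of a subgroup or are empty. The standard learner for such sets is the *closure algorithm*, which always proposes the smallest coset containing the zeros seen so far.

Helmbold, Sloan and Warmuth [10] analyzed this algorithm for integer lattices and their cosets. Chen and Homer [7] learned DOCFs with a prime modulus using $n+1$ equivalence queries. For an arbitrary modulus $N=\prod_p p^{r_p}$, Bshouty, Chen, Decatur and Homer [5, Theorem 4.1.10] proved that the closure algorithm receives at most $\alpha(N)n+1$ counterexamples, where $\alpha(N)=\sum_p r_p$. Their lower bound is of order $n\sum_p\log(r_p+1)$, which leaves an exponential gap in the dependence on the exponents. Their first open problem is to close this gap. Their second is whether polynomially many membership queries can substantially reduce the number of equivalence queries. Recent work of González, Hermo and Lin [9] on unions of one-dimensional affine modules also builds on the closure algorithm. We know of no earlier improvement of the bounds in [5].

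In this paper we solve both problems for $n\ge2$. We prove that the optimal number of counterexamples is

$$
E(n,N)=\begin{cases}\alpha(N)(n-1)+\omega(N)+1 & \text{if } n\ge3,\\[2pt] \alpha(N)+\omega(N)+\lfloor \nu(N)/2\rfloor+1 & \text{if } n=2.\end{cases}\tag{1}
$$

Here $\omega(N)$ counts the primes dividing $N$, and $\nu(N)$ counts the odd primes $p$ with $p^3\mid N$. Thus the bound of [5] is optimal precisely when $N$ is squarefree. For $N=p^r$, the earlier bounds $\Omega(n\log (r+1))$ and $rn+1$ are both replaced by $r(n-1)+2$.

Our algorithm proposes sets larger than the closure. If such a guess is wrong, the target must have large index, which shortens the remaining search. When $N$ has several prime factors, a wrong guess need not reveal which prime is responsible. This is the credit assignment problem that Chen and Maass [8] faced for rectangles. We avoid it by proposing a union of cosets, each of which exceeds the closure at only one prime. A counterexample may then make just half a unit of progress at a prime, but in that case it makes such progress at least twice.

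Sections 2 and 3 fix the notation and the models. In Section 4 we give the algorithm, remove the need to factor $N$ when $n\ge4$, and prove the matching lower bound. Our hypotheses are conjunctions of at most $\omega(N)$ DOCFs, and hence single DOCFs when $N$ is a prime power. We also show there that single DOCFs cannot attain (1) in general. In Section 5 we treat membership queries, and show that polynomially many of them still leave $\alpha(N)(n-O(\log n+\log\log N))$ counterexamples necessary. Section 6 contains open problems.

## 2 Preliminaries

### 2.1 Parameters $\alpha(N)$, $\omega(N)$ and $\nu(N)$

Throughout, $n\ge2$ and $N=\prod_p p^{r_p}\ge2$, where $p$ ranges over the prime divisors of $N$. We put

$$\alpha(N)=\sum_p r_p,\qquad \omega(N)=\sum_p 1,\qquad \nu(N)=|\{p : p \text{ odd},\ r_p\ge3\}|.$$

The symbol $E(n,N)$ denotes the right side of (1).

### 2.2 Counting Functions via Cosets

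Let $G=Z_N^n$. For $a\in G$ and $b\in Z_N$, the *counting function* $C^N_{a,b}$ has value $0$ at $x\in G$ if $\sum_i a_ix_i\equiv b\pmod N$, and value $1$ otherwise. A *DOCF* is a disjunction of such functions. We identify every boolean-valued function on $G$ with its set of zeros. A conjunction of functions then corresponds to a union of sets.

The DOCFs are exactly the empty set and the cosets $s+H$ of subgroups $H\le G$. Indeed, the solutions of a solvable system form a coset. Conversely, $G/H$ is a product of at most $n$ cyclic groups, each of which embeds in $Z_N$, so $s+H$ is defined by at most $n$ congruences.

We have $G=\bigoplus_p G_p$ with $G_p\cong Z_{p^{r_p}}^n$. Write $x=\sum_p x_p$ accordingly, and let $H_p=H\cap G_p$. Each $x_p$ is an integer multiple of $x$, so

$$x\in H\iff x_p\in H_p\ \text{ for all } p.$$

Subgroups are stored by generators. Membership, orders of elements, cyclic decompositions of quotients and defining congruences can all be computed in time polynomial in $n$ and $\log N$, because the Smith normal form of an integer matrix and its transforming matrices are computable in polynomial time [11].

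### 2.3 Lengths and Types

The *length* of a finite abelian group $Q$ is $\ell(Q)=\alpha(|Q|)$, with $\alpha(1)=0$. A $p$-group $Q\cong\prod_i Z_{p^{\lambda_i}}$ has *type* $\lambda_1\ge\lambda_2\ge\cdots$, padded with zeros. Its length is $\sum_i\lambda_i$ and its exponent is $p^{\lambda_1}$.

**Lemma 2.3.1.** *Let $Q$ be a finite abelian $p$-group, let $x\in Q$ have order $p$, and let $j$ be the largest integer with $x\in p^{j-1}Q$. The type of $Q/\langle x\rangle$ is obtained from the type of $Q$ by replacing the last entry equal to $j$ with $j-1$.*

**Proof.** Let $Q'=Q/\langle x\rangle$. Then $\ell(p^kQ')=\ell(p^kQ)-1$ for $0\le k<j$, and $\ell(p^kQ')=\ell(p^kQ)$ for $k\ge j$. For $k\ge1$, the number of entries of the type that are at least $k$ is $\ell(p^{k-1}Q)-\ell(p^kQ)$. On passing to $Q'$, this number falls by one for $k=j$ and is otherwise unchanged. □

## 3 Learning Models

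We use Angluin's model of exact learning [2], with deterministic learners that know $n$ and $N$. An *equivalence query* proposes a set $Y\subseteq G$. The answer is "yes" if $Y$ equals the target $S$, and is otherwise an adversarially chosen *counterexample*. We call a counterexample *inner* if it lies in $S\setminus Y$ and *outer* if it lies in $Y\setminus S$. A *membership query* asks whether a point lies in $S$. Membership queries are allowed only in Section 5.

As in the proof of [5, Theorem 4.1.10], we count counterexamples, so the final successful query is not counted. Except in Section 4.4, our lower bounds allow arbitrary hypotheses and unlimited computation.

We use Littlestone's mistake trees [12] in recursive form. A point $x$ *splits* a family $\mathcal F$ of sets into those containing $x$ and those avoiding $x$. The *Littlestone dimension* $L(\mathcal F)$ is at least $0$ if and only if $\mathcal F$ is nonempty. It is at least $d+1$ if and only if some point splits $\mathcal F$ into two families of dimension at least $d$.

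Every learner for $\mathcal F$ can be forced to receive $L(\mathcal F)$ counterexamples. The adversary returns the splitting point and continues with the part that disagrees with the hypothesis at that point.

## 4 Learning DOCFs Optimally

We prove the upper bound in (1) first and the lower bound afterwards.

### 4.1 An Upper Bound for DOCFs with Modulus $N$

Suppose that the target is $s+H$. We construct a procedure for each prime, and then combine the procedures.

A *local learner* for $p$ has a state consisting of a subgroup $K\le H_p$ and possibly some further true assertions about $H_p$. The state determines a *test group* $T$, with $K\le T\le G_p$, and a *potential* $\Phi\ge0$. There are two operations, which must satisfy the following conditions.

**C1.** $\mathrm{Add}(x)$ is called with $x\in H_p$ of order $p$ modulo $K$, and replaces $K$ by $K+\langle x\rangle$. It lowers $\Phi$ by at least $1/2$, and by at least $1$ if $x\notin T$.

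**C2.** $\mathrm{Reject}(x)$ is called with $x\in T\setminus H_p$. It lowers $\Phi$ by at least $1$.

In the next two proofs, $\lambda$ and $\ell$ denote the type and length of the current quotient $G_p/K$. Let $p^e$ be the unknown exponent of $G_p/H_p$, so that $e\le\lambda_1$ always. For $h\ge1$ put $K^{(h)}=K+p^{h-1}G_p$. We use two facts.

**Property 4.1.1.** *If some element of $K^{(h)}$ is outside $H_p$, then $e\ge h$.*

**Property 4.1.2.** *$\mathrm{Add}(x)$ lowers exactly one entry of $\lambda$ by one, and that entry is the last one with its value. If this value is at least $h$, then $x\in K^{(h)}$ before the operation.*

The first holds because $e<h$ implies $p^{h-1}G_p\le H_p$. The second is Lemma 2.3.1.

**Lemma 4.1.3.** *There is a local learner for $p$ whose initial potential is $r_p+3/2$ if $n=2$ and $r_p\ge3$, and is $(n-1)r_p+1$ otherwise.*

**Proof.** We use the following states.

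| State | Condition | $T$ | $\Phi$ |
|---|---|---|---|
| $\mathsf A$ | $\lambda_2\ge2$ | $K^{(\lambda_2)}$ | $\ell-\frac{\lambda_1+\lambda_2}{2}+\kappa$ |
| $\mathsf B(c)$ | $0\le c\le e,\ c<\lambda_1$ | $K^{(\lambda_1)}$ | $\ell-\frac{\lambda_1+c}{2}+\frac12$ |
| $\mathsf B(c)$ | $c=e=\lambda_1$ | $K$ | $\ell-\lambda_1$ |

Here $\kappa=1$ if $\lambda_1=\lambda_3$ or $\lambda_1=2$, and $\kappa=3/2$ otherwise. In state $\mathsf A$, $\kappa=1$ implies $\lambda_1=\lambda_2$. All the potentials are at least $\ell-\lambda_1\ge0$.

We start with $K=0$, in state $\mathsf A$ if $r_p\ge2$ and in state $\mathsf B(0)$ if $r_p=1$. This gives the stated initial potential. There are four transitions to define and check.

*Add in state $\mathsf B(c)$.* We remain in $\mathsf B(c)$. If $\lambda_1$ is unchanged, then $\Phi$ falls by $1$. If $\lambda_1$ falls, its new value is still at least $e\ge c$. So we had $c<\lambda_1$, and $x\in T$ by Property 4.1.2. In this case $\Phi$ falls by at least $1/2$.

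*Reject in state $\mathsf B(c)$.* Since $T\ne K$, we have $c<\lambda_1$. Property 4.1.1 lets us move to $\mathsf B(\lambda_1)$. The potential falls by $(\lambda_1-c+1)/2\ge1$.

*Add in state $\mathsf A$.* We remain in $\mathsf A$ unless $\lambda_2$ becomes $1$, in which case we move to $\mathsf B(0)$. When $\lambda_2=1$, the potential of $\mathsf B(0)$ equals the formula for $\mathsf A$ with $\kappa=1$, so we may use that formula in both cases.

The quantity $\ell-(\lambda_1+\lambda_2)/2$ falls by $1$ unless $\lambda_1$ or $\lambda_2$ is the entry lowered. In that case it falls by $1/2$, and $x\in T$ by Property 4.1.2. This proves C1 whenever $\kappa$ does not increase.

If $\lambda_1=2$, then $\kappa$ stays equal to $1$. Hence $\kappa$ can increase only if $\lambda_1=\lambda_2=\lambda_3$ before the operation and $\lambda_3$ is the entry lowered. Then again $x\in T$, and $\Phi$ falls by $1-1/2=1/2$.

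*Reject in state $\mathsf A$.* Property 4.1.1 lets us move to $\mathsf B(\lambda_2)$. If $\lambda_1=\lambda_2$, the potential falls by $\kappa\ge1$. Otherwise $\kappa=3/2$, and the potential falls by $1$. □

The extra half unit for $n=2$ can be saved at the prime $2$.

**Lemma 4.1.4.** *If $n=2$ and $r_2\ge3$, there is a local learner for $p=2$ with initial potential $r_2+1$.*

**Proof.** Write $(a,b)=(\lambda_1,\lambda_2)$, and let $V=\{x\in G_2: 2x\in K\}$. For $b\ge1$, the group $V/K$ has three nonzero elements. If $a=b$, all three lie in $K^{(a)}/K$. If $a>b$, exactly one does, and we let $z$ represent it. The other two are then represented by $y$ and $y+z$ for any $y\in V\setminus K^{(a)}$. All congruences below are modulo $K$.

We keep the states $\mathsf B(c)$ and their transitions, and replace $\mathsf A$ by four new states. In $\mathsf D_1(y)$ and $\mathsf D_2(y)$ we require $y\in V\setminus K^{(a)}$.

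| State | Condition | $T$ | $\Phi$ |
|---|---|---|---|
| $\mathsf D_0$ | $a\ge b\ge2$ | $V$ | $\frac{a+b}2+1$ |
| $\mathsf D_1(y)$ | $a>b\ge2,\ y\notin H_2$ | $K+\langle z\rangle$ | $\frac{a+b}2$ |
| $\mathsf D_2(y)$ | $a>b\ge2,\ y,z\notin H_2$ | $K+\langle y+z\rangle$ | $b-\frac12$ |
| $\mathsf D_3$ | $H_2=K$ | $K$ | $0$ |

We start in $\mathsf D_0$ with $K=0$. No operation can be called in $\mathsf D_3$.

*State $\mathsf D_0$.* The argument of Add always lies in $T$. We stay in $\mathsf D_0$, or move to $\mathsf B(0)$ if $b$ becomes $1$. Either way $\Phi$ falls by $1/2$.

On $\mathrm{Reject}(x)$ with $x\in K^{(a)}$, we move to $\mathsf B(a)$, whose potential is $b$. On $\mathrm{Reject}(x)$ with $x\notin K^{(a)}$, we have $a>b$ and move to $\mathsf D_1(x)$. Either way $\Phi$ falls by at least $1$.

*State $\mathsf D_1(y)$.* The argument $x$ of Add satisfies $x\equiv y+z$ or $x\equiv z$. If $x\equiv y+z$, then $z\notin H_2$, so $e=a$. The new type is $(a,b-1)$, and we move to $\mathsf B(a)$ with potential $b-1$. This is a fall of at least $1$.

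If $x\equiv z$, then $x\in T$ and the new type is $(a-1,b)$. As $y\notin H_2$, the element $y$ still has order $2$ modulo the new $K$. If it lies in the new $K^{(a-1)}$, we move to $\mathsf B(a-1)$, with potential $b\le(a+b-1)/2$. Otherwise $a-1>b$, and we stay in $\mathsf D_1(y)$. Either way $\Phi$ falls by at least $1/2$.

The argument of Reject satisfies $x\equiv z$. We move to $\mathsf D_2(y)$, and $\Phi$ falls by $(a-b+1)/2\ge1$.

*State $\mathsf D_2(y)$.* The argument of either operation satisfies $x\equiv y+z$, and so lies in $T$. Since $z\notin H_2$, we know that $e=a$. On Add we move to $\mathsf B(a)$ with potential $b-1$, a fall of $1/2$. On Reject, the $2$-group $H_2/K$ has no element of order $2$ and is therefore trivial. We move to $\mathsf D_3$, a fall of $b-1/2\ge1$. □

For each prime we use Lemma 4.1.4 when it applies, and Lemma 4.1.3 otherwise. From now on $K_p$, $T_p$ and $\Phi_p$ belong to the local learner for $p$, and $K=\bigoplus_pK_p$.

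**The Learning Algorithm**

*Step 1.* Propose $\emptyset$. Stop on "yes". Otherwise let $s$ be the counterexample, and initialize the local learners.

*Step 2.* Let $U=\bigcup_p(K+T_p)$ and propose $s+U$. Stop on "yes". Otherwise write the counterexample as $s+x$.

*Step 3.* If $x\in U$, choose $p$ with $x\in K+T_p$, call $\mathrm{Reject}(x_p)$ at $p$, and return to Step 2.

*Step 4.* If $x\notin U$, do the following for each $p$ with $x_p\notin K_p$. Let $p^j$ be the order of $x_p$ modulo $K_p$, and call Add at $p$ successively on $p^{j-1}x_p,\ p^{j-2}x_p,\ \ldots,\ x_p$. Then return to Step 2.

**Theorem 4.1.5.** *Given the factorization of $N$, this algorithm learns every DOCF over $Z_N^n$ with at most $E(n,N)$ counterexamples, in time polynomial in $n$ and $\log N$. Each hypothesis is a conjunction of at most $\omega(N)$ DOCFs.*

**Proof.** If Step 1 does not stop, the target is $s+H$ for a subgroup $H$. We show that all calls are legal and that each later counterexample lowers $\sum_p\Phi_p$ by at least $1$.

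In Step 3 the counterexample is outer, so $x\notin H$. We have $x_p\in T_p$, and $x_q\in K_q\le H_q$ for all $q\ne p$. Hence $x_p\in T_p\setminus H_p$, and C2 applies.

In Step 4 the counterexample is inner, so $x\in H$ and every call of Add is legal. There is at least one call, because $K\subseteq U$. If there are two or more, C1 gives a total fall of at least $1$. If there is exactly one, it is $\mathrm{Add}(x_p)$ for some $p$, and $x_q\in K_q$ for all $q\ne p$. Since $x\notin K+T_p$, we have $x_p\notin T_p$. So C1 again gives a fall of at least $1$.

The total potential is never negative. Initially it is $\alpha(N)(n-1)+\omega(N)$, plus $\nu(N)/2$ if $n=2$. Rounding down and adding the counterexample of Step 1 gives $E(n,N)$. The remaining claims follow from Section 2.2. □

The bound also holds on subsets of the domain, such as $\{0,1\}^n$, since this only restricts the counterexamples. It holds for DOCFs with different moduli $N_i$ when $N=\mathrm{lcm}(N_i)$ is known: as in [5, Section 4.2], multiply the $i$-th congruence by $N/N_i$.

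### 4.2 An Upper Bound without Factoring the Modulus

The closure algorithm does not need the factorization of $N$. For $n\ge4$ ours does not need it either, because the counterexamples reveal each prime early enough.

**Theorem 4.2.1.** *For $n\ge4$, the conclusion of Theorem 4.1.5 can be achieved by an algorithm that is given only $n$ and $N$.*

**Proof.** The learner stores $K$, a set $P$ of discovered primes, and local learners for the primes in $P$. Initially $P=\emptyset$. In Step 2 it uses

$$U=K\cup\bigcup_{p\in P}(K+T_p).$$

Step 3 is unchanged. In Step 4 it computes the order $m$ of $x$ modulo $K$, makes the calls for $p\in P$, and replaces $K$ by $K+\langle x\rangle$. If $m$ is prime, which can be tested in polynomial time [1], it puts $m$ into $P$.

For the analysis, imagine that the calls of Add are also made at the primes outside $P$. No Reject has occurred at such a prime. Its state is therefore $\mathsf A$ if $\lambda_2\ge2$ and $\mathsf B(0)$ otherwise, and can be computed from $K$ when the prime is discovered.

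Put $\Psi_p=\Phi_p+1/2$ if $p\notin P$ and $K_p\ne0$, and put $\Psi_p=\Phi_p$ otherwise. The first Add at a prime lowers $\lambda_n$. As $n\ge4$, it leaves $\lambda_1,\lambda_2,\lambda_3$ unchanged and lowers $\Phi_p$ by $1$. Hence every Add lowers $\Psi_p$ by at least $1/2$. Discovering $p$ does not increase $\Psi_p$.

The proof of Theorem 4.1.5 now applies to $\sum_p\Psi_p$, except when a counterexample causes exactly one Add and it is at a prime $p\notin P$. In that case $m=p$, so $p$ is discovered. If this is the first Add at $p$, then $\Phi_p$ falls by $1$. If not, then $\Phi_p$ falls by at least $1/2$ and the extra term $1/2$ disappears. In both cases $\Psi_p$ falls by at least $1$. Initially $\Psi_p=\Phi_p$, so the bound is unchanged. □

### 4.3 A Matching Lower Bound

For a finite abelian group $Q$, let $L(Q)$ be the Littlestone dimension of the family of its subgroups. For $z\neq0$, let $L(Q;z)$ be the dimension of the family of subgroups avoiding $z$. The subgroups containing $z$ correspond to those of $Q/\langle z\rangle$, so

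$$L(Q)\ge1+\min\{L(Q/\langle z\rangle),\,L(Q;z)\}.\tag{2}$$

If $\mathcal F_1$ and $\mathcal F_2$ are nonempty families of subgroups of two groups, then

$$L(\{H_1\times H_2: H_1\in\mathcal F_1,\ H_2\in\mathcal F_2\})\ge L(\mathcal F_1)+L(\mathcal F_2).\tag{3}$$

To see this, split first at points $(x,0)$ and then at points $(0,y)$.

**Lemma 4.3.1.** *Let $Q$ be a finite abelian group of exponent $p^a$, $a\ge1$, and let $0\ne z\in p^{a-1}Q$. Then $L(Q;z)$ and $L(Q/\langle z\rangle)$ are both at least $\ell(Q)-a$. Consequently $L(Q)\ge\ell(Q)-a+1$.*

**Proof.** The last claim follows from the first by (2). We use induction on $\ell(Q)$. If $Q$ is cyclic, then $\ell(Q)=a$ and both families are nonempty.

Otherwise choose $y\notin\langle z\rangle$ of order $p$. The image of $z$ is nonzero in both $Q/\langle y\rangle$ and $Q/\langle y+z\rangle$. These groups therefore have exponent $p^a$ and length $\ell(Q)-1$. By induction, the subgroups containing $y$ and avoiding $z$ form a family of dimension at least $\ell(Q)-1-a$. So do the subgroups containing $y+z$ and avoiding $z$. The latter all avoid $y$, so splitting at $y$ gives $L(Q;z)\ge\ell(Q)-a$.

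The group $Q/\langle z\rangle$ is nontrivial and has exponent at most $p^a$. By induction, $L(Q/\langle z\rangle)\ge(\ell(Q)-1)-a+1$. □

The next two lemmas account for the term $\lfloor\nu(N)/2\rfloor$.

**Lemma 4.3.2.** *If $p$ is an odd prime, $a\ge3$ and $a>b\ge0$, then $L(Z_{p^a}\times Z_{p^b})\ge b+2$.*

**Proof.** Call the group $Q$ and use induction on $b$. For $b=0$ the subgroups form a chain with at least four members, which has dimension at least $2$.

For $b\ge1$ put $z=(p^{a-1},0)$ and $y=(0,p^{b-1})$. By induction $L(Q/\langle y\rangle)\ge b+1$. By (2) it remains to prove $L(Q;y)\ge b+1$. We split the subgroups avoiding $y$ at $z$, and show that both parts have dimension at least $b$.

Consider first the part containing $z$. Since $a-1\ge b$, the quotient $Q/\langle z\rangle$ has a subgroup $Q'\cong Z_{p^b}^2$ such that the image of $y$ is a nonzero element of $p^{b-1}Q'$. Lemma 4.3.1, applied to $Q'$ and this element, gives dimension at least $b$.

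For the other part, let $\mathcal F_\pm$ consist of the subgroups containing $y\pm z$ and avoiding $z$. All of these avoid $y$. Lemma 4.3.1, applied to $Q/\langle y\pm z\rangle$ and the image of $z$, gives $L(\mathcal F_\pm)\ge b-1$. A member of $\mathcal F_-$ cannot contain $y+z$, for it would then contain $2z$, and hence $z$ because $p$ is odd. Splitting at $y+z$ gives dimension at least $b$. □

**Lemma 4.3.3.** *Let $p,q$ be distinct odd primes, let $r,t\ge3$, and let $Q=Z_{p^r}^2\times Z_{q^t}^2$. If $z\in Q$ has order $pq$, then $L(Q;z)$ and $L(Q/\langle z\rangle)$ are both at least $r+t+2$.*

**Proof.** Write $z=z_p+z_q$. In the first factor, the subgroups avoiding $z_p$ have dimension at least $r$ by Lemma 4.3.1. The quotient of that factor by $\langle z_p\rangle$ has type $(r,r-1)$, so the subgroups containing $z_p$ have dimension at least $r+1$ by Lemma 4.3.2. The corresponding bounds in the second factor are $t$ and $t+1$.

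By (3), $L(Q/\langle z\rangle)\ge r+t+2$. Also by (3), the subgroups containing $z_p$ and avoiding $z_q$ have dimension at least $r+t+1$, as do those avoiding $z_p$ and containing $z_q$. Both families avoid $z$, and splitting at $z_p$ finishes the proof. □

**Theorem 4.3.4.** *Every learner for DOCFs over $Z_N^n$ can be forced to receive $E(n,N)$ counterexamples. Hence $E(n,N)$ is both the optimal number of counterexamples and the Littlestone dimension of the class.*

**Proof.** By Theorem 4.1.5 and Section 3, it suffices to show that the dimension is at least $E(n,N)$. For $N=2$ we have $E(n,2)=n+1$. Every subset of an affine basis of $Z_2^n$ is cut out by its affine span, with the empty set spanning $\emptyset$. Splitting at these $n+1$ points in turn proves this case.

Let $N\ge3$ and $D=E(n,N)-1$. We write $G$ as a product of blocks $Q_i$. If $n=2$, form $\lfloor\nu(N)/2\rfloor$ disjoint pairs $\{p,q\}$ of odd primes with $r_p,r_q\ge3$. Each pair gives a block $G_p\times G_q$ of weight $d_i=r_p+r_q+3$. Every remaining prime, and every prime if $n\ge3$, gives a block $G_p$ of weight $d_i=(n-1)r_p+1$. The weights sum to $D$.

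By Lemmas 4.3.1 and 4.3.3 and by (2), each block has an element $z_i$ such that

$$L(Q_i)\ge d_i\quad\text{and}\quad L(Q_i;z_i)\ge d_i-1.$$

Since $N\ge3$, some block, say $Q_1$, is not $Z_2^n$. Either $z_1$ has odd order, or $z_1\in2^{r_2-1}G_2$ with $r_2\ge2$. In both cases $z_1=2u$ for some $u\in G$. Now (3) gives

$$L(G)\ge D\quad\text{and}\quad L(G;2u)\ge D-1.$$

Split the family of all cosets at $0$. The cosets containing $0$ are the subgroups, and have dimension at least $D$. The cosets avoiding $0$ include the two families

$$\{u+H: 2u\notin H\}\quad\text{and}\quad\{-u+H:2u\notin H\},$$

each of dimension at least $D-1$. Every member of the first contains $u$, and no member of the second does. So the cosets avoiding $0$ also have dimension at least $D$, and the whole class has dimension at least $D+1$. □

**Remark 4.3.5.** The lower bound in [5, Theorem 4.3.1] is stated as $n\sum_p\lceil\log_2(r_p+1)\rceil$. For unrestricted hypotheses its rounding needs correction. If $N$ is the square of a product of $t$ distinct primes, that expression is $2tn$, whereas $E(n,N)=2tn-t+1$. With floors in place of ceilings, the bound follows for $n\ge2$ from Theorem 4.3.4.

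**Remark 4.3.6.** For sublattices of $Z^n$ and instances in $\{-m,\ldots,m\}^n$, the mistake bound of [10] is $n+\lfloor n\log_2(m\sqrt n)\rfloor$. The VC dimension lower bound given there is smaller by a factor of about $\log\log m$. These instances cover all residues modulo $2^r$ for $r=\lfloor\log_2(2m)\rfloor$. Lemma 4.3.1 therefore gives the lower bound $(n-1)\lfloor\log_2(2m)\rfloor+1$, which is tight up to a constant factor for $m\ge n\ge2$.

### 4.4 A Lower Bound for Single DOCFs as Hypotheses

For prime powers, Theorem 4.1.5 attains the optimum with single DOCFs as hypotheses. We now show that this is impossible in general. The adversary hides which prime is responsible for an outer counterexample, in the spirit of Auer's lower bound for rectangles [4].

**Theorem 4.4.1.** *Let $R=\max_pr_p$. A learner whose hypotheses are DOCFs with modulus $N$ can be forced to receive $\alpha(N)n-R(R+1)/2$ counterexamples.*

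**Proof.** The adversary maintains a subgroup $K$, initially $0$, that is consistent with all its answers. It plays at most $R$ phases. Each phase ends by *freezing* one prime $p$, after which $K_p$ never changes.

At the start of a phase, let $P$ be the set of unfrozen primes with $K_p\ne G_p$, and stop if $P$ is empty. For each $p\in P$ fix $z_p\in G_p$ of order $p$ modulo $K$. While $|P|\ge2$, answer a hypothesis $Y$ by the first applicable rule.

1. If $K\not\subseteq Y$, return an element of $K\setminus Y$. In the remaining cases $Y$ is a subgroup containing $K$.
2. If $z_p\in Y$ for all $p\in P$, return the outer counterexample $\sum_{p\in P}z_p$.
3. Choose $p\in P$ with $z_p\notin Y$. If $G_p/K_p$ is cyclic, return $z_p$, adjoin it to $K$, and delete $p$ from $P$. Otherwise return and adjoin an element $y\in G_p$ of order $p$ modulo $K$ that lies outside both $Y$ and $K+\langle z_p\rangle$.

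The element $y$ in rule 3 exists. The elements of $G_p/K_p$ killed by $p$ form a vector space of dimension at least two, and this space is not the union of two proper subspaces.

When $P=\{p\}$, continue as follows until $G_p/K_p$ is cyclic. Choose $y\in G_p\setminus(K+\langle z_p\rangle)$ of order $p$ modulo $K$, and return it. Adjoin $y$ to $K$ if $y\notin Y$, and adjoin $y+z_p$ if $y\in Y$. Once the quotient is cyclic, freeze $p$.

We have $z_p\notin K$ as long as $p\in P$, and this persists for the frozen prime. Thus every outer counterexample from rule 2 keeps a component outside $K$. Every other outer counterexample is congruent modulo $K$ to $-z_p$ for the prime $p$ frozen in its phase. Hence $K$ remains consistent.

If some phase never ends, the number of counterexamples is unbounded. Otherwise, by induction on $j$, a prime deleted in phase $j$ is left with a cyclic quotient of length at most $R-j$. The prime frozen in phase $j$ has a quotient of length at most $R-j+1$. At the end, therefore, $\ell(G/K)\le R(R+1)/2$. Each counterexample increases $\ell(K)$ by at most one, and $\ell(G)=\alpha(N)n$. □

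For example, let $N$ be the square of a product of $t$ distinct primes. Single DOCFs need at least $2tn-3$ counterexamples, while conjunctions of DOCFs need exactly $2tn-t+1$.

## 5 Trading Equivalence Queries for Membership Queries

Bshouty, Goldman, Hancock and Matar [6] studied how far membership queries can reduce the number of equivalence queries, and [5] asks this question for DOCFs. Our lower bound uses graphs of homomorphisms. Graphs of linear maps over a field are also used to bound membership queries in [3].

For an integer $B$ with $2\le B\le N^n$, define

$$k_p=\min\{n,\lceil\log_pB\rceil\},\qquad F(B)=1+\sum_pr_p(n-k_p).$$

**Theorem 5.1.** *The following hold for DOCFs over $Z_N^n$.*

1. *Given the factorization of $N$, they can be learned with at most $F(B)$ counterexamples and $2Bn\alpha(N)$ membership queries, in time polynomial in $n$, $\log N$ and $B$.*
2. *A learner that asks at most $B-2$ membership queries can be forced to receive $F(B)$ counterexamples.*

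**Proof.** Let $A_p$ consist of the elements of $G_p$ that vanish outside the first $k_p$ coordinates, and let $A=\bigoplus_pA_p$. Then $\ell(G/A)=F(B)-1$. Also $|A|\ge B$, since either $A=G$ or some $p^{k_p}\ge B$.

(1) Propose $\emptyset$ to obtain a point $s$ of the target $s+H$, unless the target is empty. For each $p$, find $H\cap A_p$ as follows, starting with $J=0$.

While $J\ne A_p$, ask a membership query at $s+y$ for one generator $y+J$ of each subgroup of order $p$ in $A_p/J$. If some such $y$ lies in $H$, adjoin it to $J$. If none does, then $J=H\cap A_p$ and we stop. There are at most $k_pr_p$ rounds, and each uses at most

$$\frac{p^{k_p}-1}{p-1}<2p^{k_p-1}<2B$$

queries. Now run the closure algorithm starting from $s+(H\cap A)$. Each counterexample increases the length of the current subgroup of $H$. Since $H/(H\cap A)$ embeds in $G/A$, there are at most $F(B)-1$ further counterexamples.

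(2) The adversary maintains a growing set $S$ and answers membership queries according to it. Initially $S=\emptyset$. Later $S=s+K$, where $K\cap A=0$. At each equivalence query it constructs at least $B$ candidates $S_w\supset S$, with points $x_w\in S_w\setminus S$, such that the sets $S_w\setminus S$ are pairwise disjoint.

If $S=\emptyset$, take $x_w=w$ and $S_w=\{w\}$ for $w\in A$.

Suppose that $S=s+K$ and $K+A\ne G$. Choose a prime $p$ and an element $y'\in G_p$ of order $p$ modulo $K+A$. Then $k_p<n$, so $p^{k_p}\ge B$. Write $py'=g+v$ with $g\in K_p$ and $v\in A_p$. We have $p^{r_p-1}v=-p^{r_p-1}g\in K\cap A=0$, so $v=pv'$ for some $v'\in A_p$. Thus $y=y'-v'$ satisfies $py\in K$ and $y\notin K+A$.

For each of the $p^{k_p}$ elements $w\in A_p$ with $pw=0$, put

$$K_w=K+\langle y+w\rangle,\qquad S_w=s+K_w,\qquad x_w=s+y+w.$$

The element $y+w$ has order $p$ modulo both $K$ and $K+A$, so $K_w\cap A=0$. Consequently $y+w\notin K_{w'}$ for $w\ne w'$. As $K$ has index $p$ in each $K_w$, we get $K_w\cap K_{w'}=K$. This gives the required disjointness.

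In either case there are distinct $w,w'$ such that no membership query has been asked in $S_w\setminus S$ or in $S_{w'}\setminus S$. The adversary returns $x_w$. It replaces $S$ by $S_w$ if the hypothesis omits $x_w$, and by $S_{w'}$ otherwise.

All answers to membership queries remain correct, and inner counterexamples remain in $S$. An outer counterexample $x_w$ differs from $x_{w'}\in S$ by a nonzero element of $A$, so it stays outside $S$ forever. The process continues until $K+A=G$, which takes $1+\ell(G/A)=F(B)$ counterexamples. □

**Corollary 5.2.** *A learner for DOCFs that asks at most $M$ membership queries needs at least $\alpha(N)(n-\lceil\log_2(M+2)\rceil)$ counterexamples in the worst case.*

**Proof.** If $M+2>N^n$, the bound is not positive. Otherwise apply Theorem 5.1 with $B=M+2$, and note that $k_p\le\lceil\log_2B\rceil$. □

In particular, if $M$ is polynomial in $n$ and $\log N$, and $\log\log N=o(n)$, then $(1-o(1))\alpha(N)n$ counterexamples remain necessary. The answer to the second open problem of [5] is therefore negative in general.

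## 6 Open Problems

The following questions remain.

1. Formula (1) assumes $n\ge2$. What is the exact number of counterexamples for $n=1$ and arbitrary $N$?
2. For $n=2$ and $n=3$, can $E(n,N)$ be attained in polynomial time without the factorization of $N$?
3. With single DOCFs as hypotheses, the optimum is $E(n,N)$ when $N$ is a prime power or squarefree, and Theorem 4.4.1 shows that it can be larger. What is its value for every $N$?
4. What is the optimal number of counterexamples on the boolean domain $\{0,1\}^n$?
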